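Claude

*Autonomous unpublished manuscript*

**Abstract.** On graphs with n vertices, semidefinite programming approximates vertex cover within 2 − Ω(1/√log n). We show that the corresponding relaxation cannot save as much on d-uniform hypergraphs. For every fixed d ≥ 3, the basic semidefinite relaxation, strengthened by any fixed number of Sherali–Adams levels, has integrality gap at least d − (log n)^{−2/3+o(1)}. When d is prime the exponent 2/3 can be replaced by 1 − 1/d, and for general d by an exponent that tends to 1 with d. The exponent in Halperin's ratio d − Ω(log log n/log n) is therefore optimal for these relaxations in the limit of large d.

# Sherali–Adams Semidefinite Relaxations Save Less on Hypergraph Vertex Cover than on Graphs

## 1 Introduction

Vertex cover in d-uniform hypergraphs is the set cover problem in which each element lies in d sets. Pitt [13] gave a simple randomized factor of two approximation for graphs, and noted that the method gives a factor of d for set cover. He also asked for which functions f repetition would give a factor of 2 − f(n). It is now known that no constant can be saved unless P = NP, both for d = 2 [12] and for d ≥ 4 [8]. The remaining question is how fast the saving must tend to zero.

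For graphs, Bar-Yehuda and Even [2] saved Ω(log log n/log n). Karakostas [7] raised this to Ω(1/√log n) by adding triangle inequalities to a semidefinite program and applying the theorem of Arora, Rao and Vazirani [1]. Hatami, Magen and Markakis [5] showed that this is nearly the limit for such programs. For fixed d ≥ 3, the best saving known to us is still Halperin's Ω(log log n/log n) [4]. One would naturally try to improve it by adding local constraints to his program too.

In this paper we show that local constraints cannot bring hypergraphs up to the bound for graphs. We allow all constraints on k vertices at a time, for any fixed k. The saving is then at most (log n)^{−2/3+o(1)} for every d ≥ 3, and at most (log n)^{−(1−1/d)+o(1)} for prime d ≥ 3. For every γ > 0 and all sufficiently large d, it is at most (log n)^{−1+γ} for large n. These bounds hold even if the statistics of every d − 1 vertices must come from one true distribution on subsets of the vertices. They are integrality gaps, and we do not prove NP-hardness at this scale.

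Gaps for relaxations of this kind were obtained through unique games by Khot and Saket [9] and Raghavendra and Steurer [14]. We know of no earlier gap within o(1/√log n) of d for a relaxation with triangle inequalities.

Our construction borrows the additive tables used for private information retrieval by Chor, Goldreich, Kushilevitz and Sudan [3]. The main step is a new inequality for d-tuples of such tables. It is applied one coordinate at a time, like Maurey's infimum convolution inequality [10], and its proof uses hypercontractivity in the manner of Kahn, Kalai and Linial [6].

## 2 Definitions

H = (V, E) is a d-uniform hypergraph with vertex weights w(v) ≥ 0. A *vertex cover* is a set of vertices that meets every edge. A set is *independent* if it contains no edge. Logarithms are natural, and [s] = {1, …, s}.

Let k ≥ d. A *level k solution* gives, for each A ⊆ V with |A| ≤ k, the distribution of a random subset S_A of A. Write x_v for the probability that v is chosen and x_{uv} for the probability that both u and v are chosen, with x_{vv} = x_v. We require:

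1. If B ⊆ A, then S_A ∩ B has the distribution of S_B.
2. S_A always meets every edge contained in A.
3. The matrix (x_{uv} − x_u x_v), indexed by all of V, is positive semidefinite.

The *value* of the solution is Σ w(v)x_v. The first two conditions are those of Sherali and Adams [15], and the third is the usual semidefinite condition. For graphs, level 3 contains all the constraints used in [7].

The *saving* f_{d,k}(n) is the largest number f with the following property: whenever a d-uniform hypergraph on at most n vertices has a level k solution of value W, it has a cover of weight at most (d − f)W. Thus d − f_{d,k}(n) is the integrality gap, and Karakostas's theorem gives f_{2,3}(n) = Ω(1/√log n).

The letter C denotes a positive constant which may change from line to line. It depends only on d and on the parameter r introduced below.

## 3 Three-Uniform Construction

A natural way to look for a gap is the following.

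- Take a random set S which contains each vertex with probability 1/d. Make a d-set an edge if S misses it with probability at most ε.

The set S need not be a cover. However, when d ≥ 3 it can be repaired well enough to satisfy the relaxation. The repair mixes in a small amount of a second solution, a device also used in [14].

**Lemma 1** *Let k ≥ d ≥ 3. Suppose a random set S contains each vertex with probability 1/d and misses each edge with probability at most ε. Then there is a level k solution with x_v ≤ 1/d + 2(8k)^k ε for all v. Its distributions on sets of fewer than d vertices are marginals of a single distribution on subsets of V.*

To prove this, put λ = 2(8k)^k ε. If λ > 1, take the solution which always chooses every vertex. Otherwise let η = 1/(4k), and let S′ omit each vertex independently with probability η. Let S″ be S with probability 1 − λ and S′ with probability λ.

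For any random set R ⊆ V and any B ⊆ A, define

$$p^R_A(B)=\sum_{\substack{B\subseteq U\subseteq A\\ U\text{ independent}}}(-1)^{|U\setminus B|}\Pr[R\cap U=\emptyset].$$

We let S_A equal A∖B with probability $p_A^{S''}(B)$.

For v ∉ A, the terms containing v cancel in $p^R_{A+v}(B)+p^R_{A+v}(B+v)$, leaving $p^R_A(B)$. Hence these numbers are consistent and sum to one. They vanish when B contains an edge, which gives condition 2.

We check that they are nonnegative when B is independent. Without the restriction to independent U, the sum would be a probability, by inclusion and exclusion. For R = S each omitted term is at most ε in absolute value, so $p_A^S(B)\ge-2^k\varepsilon$. For R = S′ the term U = B dominates:

$$p_A^{S'}(B)\ge\eta^{|B|}\bigl(2-(1+\eta)^k\bigr)\ge\eta^k/2.$$

Since λη^k/2 = 2^k ε, the mixture is nonnegative.

If |A| < d, no term is omitted, so S_A has the distribution of S″ ∩ A. As d ≥ 3, the matrix in condition 3 is the covariance matrix of S″. Finally x_v ≤ 1/d + λ. □

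The difficulty is to make every cover large while keeping n small. The usual vertices are strings, and S consists of the strings with a random prescribed symbol in a random position. This spends one symbol on each position. With edges of size three we can do better.

Let a *table* be an s × s array over Z₃ of the form a(i₁, i₂) = a₁(i₁) + a₂(i₂). It has s² cells but is described by 2s symbols. For J₁, J₂ ⊆ [s], consider the table

$$y(i_1,i_2)=1+\mathbf 1_{J_1}(i_1)+\mathbf 1_{J_2}(i_2).$$

It vanishes exactly on J₁ × J₂. The tables a, a + y and a + 2y therefore show three different symbols in every cell outside that rectangle, which may be as small as a single cell.

**Construction T**

1. The vertices are all sequences of D pairs (a₁, a₂) ∈ Z₃^s × Z₃^s. Each has weight 1.
2. Choose j ∈ [D], a cell i and a symbol z uniformly. Let S consist of the vertices whose jth table shows z in cell i.
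3. The edges are the triples which S misses with probability at most 2/s².

With D of order s²(log s)³, this gives

**Theorem 1** *For all k ≥ 3 and all sufficiently large n,*

$$f_{3,k}(n)\le C(8k)^k\,\frac{(\log\log n)^2}{(\log n)^{2/3}}.$$

Lemma 1 supplies the solution of small value. The lower bound on covers is no harder for general d, and we prove it in the next section.

## 4 General Construction

In the example above, either of two changes to the symbols (0, 1, 2) kept them distinct, while both changes together did not. We now ask for the same behavior from r changes. Put ω = e^{2π√−1/d}.

Let c be a nonzero element of Z_d. An *r-switch for c* is a list of functions φ₁, …, φ_r from Z_d to Z_d such that the maps

$$\pi_L(t)=t+\sum_{l\in L}\varphi_l(t),\qquad L\subseteq[r],$$

satisfy two conditions: π_L is a permutation whenever L ≠ [r], and $\sum_t\omega^{c\,\pi_{[r]}(t)}\ne0$. We say that d *admits* r if there is an r-switch for every c ≠ 0.

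**Lemma 2** *Let d ≥ 3 and r ≥ 2. Then d admits r in each of these cases: (a) r = 2; (b) every prime factor of d exceeds r; (c) d > 2·3^{r−1}.*

Fix c ≠ 0. The solutions of cg = 0 form a proper subgroup, so at least d/2 elements g have cg ≠ 0.

For (a), take two distinct such elements g₁ and g₂. Let t ↦ t + φ_l(t) exchange 0 and g_l. The map π_{[2]} sends 0 to g₁ + g₂, sends both g₁ and g₂ to 0, and fixes everything else. The required sum is $(1-\omega^{cg_1})(1-\omega^{cg_2})\ne0$.

For (b), take φ_l(t) = −t/r. Then π_L(t) = (r − |L|)t/r. This is a permutation unless L = [r], in which case it is zero and the sum is d.

For (c), choose g₁, …, g_r in turn so that cg_l ≠ 0 and g_l is not a combination of its predecessors with coefficients 0, ±1. The second condition excludes at most 3^{r−1} < d/2 elements, so the choice is possible. The sums g(b) = Σ b_l g_l, for b ∈ {0,1}^r, are then distinct. Reading indices modulo r, put

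$$\varphi_l(g(b))=b_{l-1}(1-2b_l)g_l,$$

and let φ_l vanish elsewhere. Then π_L(g(b)) = g(b′), where b′_l = b_l ⊕ b_{l−1} for l ∈ L and b′_l = b_l otherwise. If L ≠ [r], we recover b from b′ by starting at an index outside L and going around the cycle. If L = [r], then b′ takes each value of even weight twice. The required sum is therefore

$$\sum_b(-1)^{|b|}\omega^{cg(b)}=\prod_l(1-\omega^{cg_l})\ne0.\qquad\square$$

From now on a *table* is an element a = (a₁, …, a_r) of the group Γ = (Z_d^s)^r. We call a_l its lth *component*. The symbol that it shows in the *cell* i ∈ [s]^r is

$$a(i)=a_1(i_1)+\dots+a_r(i_r).$$

**Construction G**

1. V = Γ^D, and each vertex has weight 1.
2. Choose j ∈ [D], i ∈ [s]^r and z ∈ Z_d uniformly. Let S consist of the vertices whose jth table shows z in cell i.
3. The edges are the d-sets which S misses with probability at most 2s^{−r}.

**Theorem 2** *Suppose d ≥ 3 admits r ≥ 2. There is a constant C₀ = C₀(d, r) such that the following holds. Let s be a power of two with s^r > 2d, and let D = ⌈C₀ s^r (log s)^{r+1}⌉. Then every cover in Construction G has at least (1 − s^{−r})|V| vertices, while for every k ≥ d there is a level k solution of value at most (1/d + 4(8k)^k s^{−r})|V|. Consequently, for all k ≥ d and all sufficiently large n,*

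$$f_{d,k}(n)\le C(8k)^k\,\frac{(\log\log n)^r}{(\log n)^{r/(r+1)}}.$$

Theorem 1 is the case d = 3, r = 2. By Lemma 2 we may take r = 2 for every d ≥ 3, r = d − 1 for prime d ≥ 3, and r = ⌈log₃(d/2)⌉ for d ≥ 7. These choices give the bounds stated in the introduction. The exponents are unchanged if k grows as o(log log n/log log log n).

We now prove Theorem 2. Each vertex lies in S with probability 1/d, so Lemma 1 gives the level k solution.

The last assertion follows from the first two. They show that the gap is at least d − C(8k)^k s^{−r}, and

$$\log|V|=rsD\log d\le C(s\log s)^{r+1}.$$

Given n, take the largest power of two s for which |V| ≤ n. Then s ≥ (log n)^{1/(r+1)}/(C log log n), which gives the stated bound.

It remains to show that every I ⊆ V of density at least s^{−r} contains an edge. We will choose d members of I together, one table at a time, keeping track of how much of I is still available to each of them.

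Index d-tuples of tables by t ∈ Z_d. The *defect* def(y) of a tuple y = (y^t) is the fraction of cells in which its d symbols are not all distinct. Adding the same table to all d entries does not change the defect. Below, expectations and norms of functions on Γ are taken under the uniform distribution.

Suppose there is a number κ, with 1/(C(log s)^r) ≤ κ ≤ 1, such that

$$\max_{y\in\Gamma^d}\Bigl[\sum_t u_t(y^t)-\kappa\,\mathrm{def}(y)\Bigr]\ \ge\ \sum_t\log \mathrm E\,e^{u_t}-\kappa s^{-r}\tag{1}$$

for all functions u_t : Γ → ℝ ∪ {−∞}, none of them identically −∞. We claim that I then contains an edge.

For a sequence p of at most D tables, let ρ(p) be the fraction of its extensions to length D which lie in I. Begin with d empty sequences p_t. At each step apply (1) to u_t(a) = log ρ(p_t a), and append the entries of a maximizing tuple to the respective sequences. Since E e^{u_t} = ρ(p_t), the quantity Σ_t log ρ(p_t) changes by at least κ(def(y) − s^{−r}). In particular it stays finite.

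It starts at no less than −dr log s. After D steps all d sequences lie in I, so it ends at zero. The average defect of the D chosen tuples is therefore at most

$$s^{-r}+\frac{dr\log s}{\kappa D}\le 2s^{-r},$$

provided C₀ is large enough.

When the d symbols in the selected cell are distinct, one of them is z. So S misses our d vertices with probability at most 2s^{−r} < 1/d. The vertices are distinct, because S misses any d − 1 vertices with probability at least 1/d. Thus they form an edge in I.

We next reduce (1) to a bound on variances. Let h_t : Γ → [−1, 1] be functions of mean zero, and put

$$M=\max_{y\in\Gamma^d}\Bigl[\sum_t h_t(y^t)-\mathrm{def}(y)\Bigr].$$

We will show that, for a constant C₁ = C₁(d, r),

$$\sum_t \mathrm E\,h_t^2\ \le\ C_1(\log s)^r\,(M+s^{-r}).\tag{2}$$

Assume (2), and let κ = min{1, 1/(C₁(log s)^r)}. Replace each u_t by max{u_t, max u_t − κ}. This does not decrease the right side of (1). It also leaves the left side unchanged. Indeed, if a maximizing tuple uses a point at which u_t was raised, we may move that entry to a maximum of u_t. This gains κ and adds at most 1 to the defect.

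We may thus write u_t = E u_t + κh_t, with h_t as above. The left side of (1) is Σ E u_t + κM. Since e^x ≤ 1 + x + x² for |x| ≤ 1, the right side is at most

$$\sum_t\mathrm E\,u_t+\kappa^2\sum_t\mathrm E\,h_t^2-\kappa s^{-r}.$$

By (2), this is at most Σ E u_t + κM. So only (2) remains to be proved.

For a fixed tuple y, the function a ↦ Σ_t h_t(a + y^t) has mean zero and is at most M + def(y). Tuples of defect zero exist, so M ≥ 0. A function of mean zero has L¹ norm twice that of its positive part, and hence

$$\mathrm E_a\Bigl|\sum_t h_t(a+y^t)\Bigr|\le2\,(M+\mathrm{def}(y)).\tag{3}$$

We use (3) three times.

*First, the functions h_t are nearly equal.* Fix t ≠ 0 and put g = h_t − h₀. Call a table b *basic* if one of its components is nowhere zero and the others vanish. For basic b there is a tuple of defect zero with y⁰ = 0 and y^t = b: in each position of the nonzero component, give the other d − 2 symbols to the other d − 2 entries.

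Apply (3) to this tuple and to the tuple with entries 0 and t exchanged. Subtracting gives

$$\mathrm E_a|g(a+b)-g(a)|\le4M.$$

As d ≥ 3, each element of Z_d is a sum of two nonzero elements. Each table is therefore a sum of 2r basic tables, and E_a|g(a + b) − g(a)| ≤ 8rM for every b ∈ Γ. Averaging over b and using E g = 0, we obtain ‖g‖₁ ≤ 8rM.

Write h = h₀ and G_y(a) = Σ_t h(a + y^t). It follows that E h_t² ≤ E h² + 16rM for every t, and that

$$\|G_y\|_\infty\le d,\qquad \|G_y\|_1\le C\,(M+\mathrm{def}(y)).\tag{4}$$

It suffices to bound E h².

*Second, most Fourier coefficients of h are controlled by tuples of defect zero.* The characters of Γ are

$$\chi_\xi(a)=\omega^{\sum_{l\in[r]}\sum_{j\in[s]}\xi_l(j)a_l(j)},\qquad \xi\in\Gamma.$$

The Fourier coefficient of G_y at ξ is ĥ(ξ)σ_y(ξ), where σ_y(ξ) = Σ_t χ_ξ(y^t). If def(y) = 0, then (4) and Parseval's identity give

$$\sum_\xi|\hat h(\xi)|^2\,|\sigma_y(\xi)|^2\le CM.\tag{5}$$

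The *cell characters* are the characters a ↦ ω^{c·a(i)}, with c ≠ 0 and i a cell. They correspond to those ξ in which each component has exactly one nonzero entry and these r entries are equal. There are two ways for ξ to fail this description.

Suppose ξ_l has e ≠ 1 nonzero entries. Choose y at random as follows. In each position of component l, give the d entries an independent uniform permutation of Z_d. Make all other components zero. This tuple has defect zero. In each position of component l, the difference of two distinct entries is uniform on the nonzero symbols, so

$$\mathrm E_y|\sigma_y(\xi)|^2=d+d(d-1)\Bigl(\frac{-1}{d-1}\Bigr)^{e}\ \ge\ d-\frac d{(d-1)^2}\ \ge\ \frac{3d}4.$$

Suppose instead that each ξ_l has a single nonzero entry c_l, but c_l ≠ c₁ for some l. For t ≠ 0, let y^t have first component constantly t. Let y⁰ have first component constantly −1 and lth component constantly 1. Make all other components zero. Each y^t shows t in every cell, so the defect is zero, and

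$$\sigma_y(\xi)=\omega^{c_l-c_1}-1,$$

whose modulus is at least 1/C.

We have used r random tuples and r − 1 fixed tuples, each depending only on l. Adding the corresponding instances of (5), we find that

$$\sum_{\chi_\xi\text{ not a cell character}}|\hat h(\xi)|^2\le CM.\tag{6}$$

*Third, the cell characters are controlled by switches.* If M ≥ 1, then (2) is immediate for C₁ large. Otherwise let m be the largest power of two with m ≤ s and m^r M ≤ 1. Then

$$M\le m^{-r}\le 2^rM+s^{-r}.\tag{7}$$

Divide [s] into m equal intervals. This divides the cells into m^r boxes. Fix a box J = J₁ × ⋯ × J_r, an element c ≠ 0 and an r-switch for c. Let the lth component of y^t be φ_l(t) on J_l and zero elsewhere, and then add the constant t to the first component.

In cell i, the table y^t shows π_L(t), where L = {l : i_l ∈ J_l}. Outside J these symbols are distinct, so def(y) ≤ m^{−r}. By (4) and (7), ‖G_y‖₁ ≤ Cm^{−r}.

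For the cell character given by c and any i ∈ J, the multiplier σ_y equals $\sum_t\omega^{c\pi_{[r]}(t)}$. This is a nonzero sum of d powers of ω, so its modulus is at least 1/C. Let P be the part of the Fourier expansion of G_y in which ξ has at most r nonzero entries. Writing ĥ(c, i) for the coefficient of a cell character, we have

$$\sum_{i\in J}|\hat h(c,i)|^2\le C\|P\|_2^2.$$

We now use the hypercontractive inequality [11, Theorem 10.21] in the following form. *If a real function P on Z_d^N is a linear combination of characters, each depending on at most r coordinates, then ‖P‖_q ≤ (dq)^{r/2}‖P‖₂ under the uniform distribution, for every q ≥ 2.*

Our P is real, since its set of characters is closed under conjugation. Take q = 2 + log s and 1/q + 1/q′ = 1. By Hölder's inequality,

$$\|P\|_2^2=\mathrm E[G_yP]\le\|G_y\|_{q'}\,(dq)^{r/2}\|P\|_2.$$

Also, since m^{r/q} ≤ s^{r/q} ≤ e^r,

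$$\|G_y\|_{q'}\le\|G_y\|_\infty^{1/q}\,\|G_y\|_1^{1-1/q}\le Cm^{-r}.$$

Therefore ‖P‖₂² ≤ C(log s)^r m^{−2r}. Summing over the m^r boxes and the d − 1 values of c, and applying (7), gives

$$\sum_{c\ne0}\ \sum_{i\in[s]^r}|\hat h(c,i)|^2\le C(\log s)^r m^{-r}\le C(\log s)^r(M+s^{-r}).$$

Together with (6), this bounds E h² and proves (2). Inequality (1) and Theorem 2 follow. □

## 5 Remarks and Conclusion

The exponent in Theorem 2 cannot be raised above 1, because f_{d,k}(n) = Ω(log log n/log n) for fixed d and all k ≥ d. This is Halperin's bound [4]. We give a version of his rounding to confirm that it applies to our formulation.

Let n be large, and put γ = log log n/(10d(d+1) log n). Let V₁ contain the vertices with x_v > 1/d + γ, and V₂ those with 1/d − (d−1)γ ≤ x_v ≤ 1/d + γ. The values on an edge sum to at least 1, so an edge e which misses V₁ lies in V₂. For such an edge, |S_e| − 1 lies between 0 and d − 1 and has mean at most dγ. Its variance is thus at most d²γ.

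Draw a centered Gaussian vector (g_v) whose covariance is the matrix of condition 3. Let I = {v ∈ V₂ : g_v ≥ θ}, where θ = (2γ(d+1) log n)^{1/2}. A given edge lies in I with probability at most exp(−θ²/(2γ)) = n^{−d−1}, so I is independent with probability at least 1 − 1/n. For v ∈ V₂, the variance of g_v is at least 1/(4d). Hence v lies in I with probability at least (log n)^{−2/5−o(1)}.

Output V₁ ∪ (V₂∖I) if I is independent, and V₁ ∪ V₂ otherwise. This is always a cover. A vertex of V₂ is used with probability at most 1 − (log n)^{−1/2} ≤ (d − γ)x_v, and a vertex of V₁ satisfies 1 ≤ (d − γ)x_v. The expected weight is therefore at most d − γ times the value of the solution.

In particular, for every prime d ≥ 3 and every fixed k ≥ d,

$$(\log n)^{-1+o(1)}\ \le\ f_{d,k}(n)\ \le\ (\log n)^{-1+1/d+o(1)}.$$

We have not determined the exponent for any single d ≥ 3. The upper bound would give Karakostas's exponent at d = 2, and it would be interesting to know whether some algorithm saves (log n)^{−2/3+o(1)} when d = 3.

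Finally, our relaxation imposes the semidefinite condition once, and does not impose it again after conditioning on some of the vertices. The theorems therefore do not cover the Lasserre hierarchy or the semidefinite Lovász–Schrijver hierarchy. They do show that an algorithm saving Ω(1/√log n) for some fixed d ≥ 3 would need a lower bound on the optimum that no fixed level of our relaxation provides.
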